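# Weighted Low-Rank Approximation with Rank-Two Weights: Hardness, Inapproximability, and the Fixed-Rank Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted low-rank approximation reduces to a singular value decomposition (SVD) when the weight matrix has rank one, and it is NP-hard for general weights. Gillis and Glineur (2011) asked what happens when the weight matrix has fixed rank greater than one, for instance rank two. We settle this question. Our starting point is the SymWanda pruning objective of Yi (2025), in which the importance of an entry is a row term plus a column term. Up to scaling, these are exactly the positive weights of rank at most two, and we show that they can imitate a block-diagonal mask.

For rank-two weights whose entries differ by a factor of at most $\kappa$, we prove that approximating the optimum within $\Omega(\kappa^{1/16})$ is NP-hard, whereas the SVD achieves $\kappa$. The problem is already NP-hard when the weights equal $1+\eta$ on one block and $1$ elsewhere, with $\eta$ arbitrarily small. When the target rank is also fixed, it can be solved to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.

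## 1 Introduction

Replacing a matrix by one of low rank is a basic step in data analysis and model compression. Since entries are rarely equally important, one often solves the weighted problem

$$
\mathrm{OPT}_k(M,W):=\inf_{\operatorname{rank}Z\le k}\|M-Z\|_W^2,\qquad \|E\|_W^2:=\sum_{i,j}W_{ij}E_{ij}^2, \tag{WLRA}
$$

where $M\in\mathbb R^{m\times n}$ is the data and $W$ is entrywise nonnegative (Srebro and Jaakkola, 2003).

If $W$ has rank one, rescaling rows and columns removes the weights, and an SVD gives the optimum. For general $W$, Gillis and Glineur (2011) proved NP-hardness even for $k=1$. Their weights encode a graph, and they have large rank and widely differing entries. They closed with the following questions, among others:

*What is the complexity of (WLRA) when $W$ has fixed rank greater than one, for instance rank two?*

*How close to uniform can the weights be while the problem stays NP-hard?*

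We approach both through an idea from network pruning. In SymWanda, Yi (2025, Chapter 6) measures the error of a compressed layer on its input side and on its output side at once. The resulting importance of an entry is a row term **plus** a column term, and diagonal calibration matrices allow both terms to be prescribed. That work concerns sparsity and does not study rank constraints or computational complexity. Its additive form, however, captures the whole rank-two case and shows where to look for hard instances.

### 1.1 Summary of contributions

- **Inapproximability at rank two.** Unless P = NP, the best polynomial-time approximation factor is $\kappa^{\Theta(1)}$, where $\kappa$ is the ratio of the largest weight to the smallest. This holds for $\kappa$ ranging from a large constant to an exponential, with only eight distinct rows and columns in $W$ (Theorem 4.1).
- **Hardness of the simplest case.** Giving one block a slightly larger weight than the rest already makes the problem NP-hard (Theorem 4.3). This answers the second question.
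- **A polynomial algorithm for fixed target rank.** If $k$ and $r=\operatorname{rank}W$ are both fixed, the dependence on the accuracy is polynomial in $\log(1/\varepsilon)$ (Theorem 4.4).

**Table 1:** Complexity of (WLRA).

| Rank of $W$ | Target rank $k$ | Result | Source |
|---|---|---|---|
| 1 | any | solved by the SVD | classical |
| unrestricted | 1 | NP-hard | Gillis and Glineur (2011) |
| fixed | fixed | factor $1+\varepsilon$ in time $(mn)^{O(1/\varepsilon)}$ | Razenshteyn et al. (2016) |
| fixed | fixed | time polynomial in the input size and $\log(1/\varepsilon)$ | **Theorem 4.4** |
| 2 | in the input | NP-hard within $\Omega(\kappa^{1/16})$ | **Theorem 4.1** |
| 2, entries in $\{1,1+\eta\}$ | in the input | NP-hard | **Theorem 4.3** |

## 2 Related Work

**Structured weights.** The closest work is that of Razenshteyn et al. (2016). They give $(1+\varepsilon)$-approximations when the weights have low rank or few distinct rows and columns, with running times exponential in $k^2/\varepsilon$. Their conditional lower bound concerns weights of growing rank. Polynomial-time guarantees for growing $k$ relax the problem. They allow additive error and a larger rank (Musco et al., 2021; Bhaskara et al., 2021), or an output that is succinct but not of low rank (Woodruff and Yasuda, 2024).

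**Hardness.** Hardness of matrix completion (Peeters, 1996; Hardt et al., 2014) uses masks that encode a graph. Tunçel et al. (2022) prove hardness of low-rank plus diagonal decompositions of symmetric matrices, and Lai et al. (2024) prove it for general quadratic objectives over projectors. To the best of our knowledge, no hardness result was known for weights of rank two.

**Techniques we borrow.** Encoding operators by systems of subspaces goes back to Gelfand and Ponomarev (1970). Applying property (T) to the conjugation action on projectors is the idea behind the dimension expanders of Lubotzky and Zelmanov (2008). Our proof of Theorem 4.3 is in the spirit of perturbation gadgets (Kempe et al., 2006). Theorem 4.4 is a short deduction from a theorem of Grigoriev and Pasechnik (2005).

## 3 Symmetric Weights

### 3.1 Prerequisites

We write $\|\cdot\|$ for the Frobenius norm and $[A,B]=AB-BA$. All projectors are orthogonal. For positive $W$, let $\kappa(W)=\max W_{ij}/\min W_{ij}$. Inputs are rational, and running times count bit operations.

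Given calibration matrices $X$ and $Y$, SymWanda charges an error $E$ the amount $\|XE\|+\|EY\|$, or $\|XE\|^2+\|EY\|^2$ in its squared variant. For $X=\operatorname{Diag}(\sqrt{a_i})$ and $Y=\operatorname{Diag}(\sqrt{b_j})$, the squared variant is

$$
\|XE\|^2+\|EY\|^2=\sum_{i,j}(a_i+b_j)E_{ij}^2. \tag{Sym}
$$

**Lemma 3.1 (Normal form).** *Every positive matrix of rank two can be written as $W_{ij}=u_iv_j(a_i+b_j)$ with positive vectors $u,v,a,b$.*

*Proof.* The columns of $W$ generate a planar cone whose two extreme rays are spanned by positive vectors. Tilting these rays slightly outwards gives positive vectors $x,x'$ such that column $j$ equals $y_jx+y_j'x'$ with $y_j,y_j'>0$. Then $W_{ij}=x_i'y_j\,(x_i/x_i'+y_j'/y_j)$. ∎

Multiplying row $i$ by $\sqrt{u_i}$ and column $j$ by $\sqrt{v_j}$ preserves rank. Hence (WLRA) with positive rank-two weights is the problem of minimizing (Sym) under a rank constraint.

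### 3.2 From symmetric scores to masks

Hard completion problems need several blocks of free entries. A rank-two weight cannot vanish on three diagonal blocks and be positive elsewhere, because a $3\times3$ matrix with that pattern has positive determinant.

The additive form offers a way around this. The ratio $(a_i+b_j)/\sqrt{a_ib_j}$ equals $2$ when the two terms agree, and it is large when they are far apart. Assign integer levels $s_i$ to the rows and $t_j$ to the columns, and set $a_i=R^{2s_i}$ and $b_j=R^{2t_j}$ with $R>1$. This gives

$$
W_{ij}=R^{s_i-t_j}+R^{t_j-s_i}\quad
\begin{cases}=2&\text{if }s_i=t_j,\\ \ge R&\text{otherwise.}\end{cases} \tag{1}
$$

Thus a weight of rank two can make any number of diagonal blocks cheap and all other entries expensive.

## 4 Complexity Results

The theorems of this section are proved in Appendix A.

### 4.1 Inapproximability

**Theorem 4.1.** *There is an absolute integer constant $C$ with the following property. Let $\rho\ge1$ be an integer, either constant or a function of $m,n$ computable in time polynomial in $mn$. Consider instances with $M\in\{0,\pm1\}^{m\times n}$ and $W$ of the form (1), where*

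$$R=(C\rho)^2,\qquad s_i\in\{1,\dots,8\},\qquad t_j\in\{0,\dots,7\}.$$

*Given such an instance, a rank $k$ and a number $\xi>0$, it is NP-hard to distinguish between*

$$
\mathrm{OPT}_k(M,W)\le\xi\qquad\text{and}\qquad \mathrm{OPT}_{k+\lfloor k/(C\rho)\rfloor}(M,W)>\rho\,\xi .
$$

**Theorem interpretation.** These instances have $\kappa(W)\le R^8=(C\rho)^{16}$. For every $\kappa\ge C^{16}$, it is therefore NP-hard to achieve the factor $\lfloor\kappa^{1/16}/C\rfloor$ on rank-two weights of ratio at most $\kappa$. Ignoring the weights and taking the SVD achieves the factor $\kappa$, so polynomial-time algorithms can improve only the exponent. For constant $\rho$, the hardness survives a small constant-factor increase of the rank. In particular, the algorithms of Razenshteyn et al. (2016) cannot be made polynomial in $k$ unless P = NP.

**Corollary 4.2.** *Fix $c>0$. For positive diagonal $X,Y$, minimizing any of*

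$$
\|X(M-Z)\|^2+\|(M-Z)Y\|^2,\qquad \|X(M-Z)\|+\|(M-Z)Y\|,\qquad \|XZ+ZY-F\|
$$

*over $\operatorname{rank}Z\le k$ is NP-hard to approximate within $2^{(mn)^c}$.*

*Proof.* Take $X=\operatorname{Diag}(R^{s_i})$ and $Y=\operatorname{Diag}(R^{t_j})$. Multiply entry $(i,j)$ of $M$ and $Z$ by the rational number $R^{-(s_i+t_j)/2}$. The first objective then equals the weighted cost of Theorem 4.1. With $F=XM+MY$, the squares of the other two lie between this cost and twice this cost. Choose $\rho\ge2\cdot4^{(mn)^c}$. ∎

The third objective is the residual of a Sylvester equation. The one-sided objective $\|X(M-Z)\|$, by contrast, is minimized by a single SVD.

### 4.2 Nearly uniform weights

**Theorem 4.3.** *There is an absolute constant $a$ with the following property. Let $\eta=\eta(n)\in(0,n^{-a}]$ be rational and computable in time polynomial in $n$. Let $W\in\mathbb R^{2n\times2n}$ equal $1+\eta$ on its upper left $n\times n$ block and $1$ elsewhere. Given $M$, it is NP-hard to compute $\mathrm{OPT}_n(M,W)$ within additive error $\eta n^{-a}$.*

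Consequently, every bound $\kappa>1$ on the weight ratio leads to an NP-hard problem, even at rank two.

### 4.3 Fixed target rank

**Theorem 4.4.** *Let $W\ge0$ have rank $r\ge1$, and let $L$ be the bit size of $(M,W)$. For $\varepsilon\in(0,1)$, a deterministic algorithm finds a rational $Z$ with $\operatorname{rank}Z\le k$ and*

$$\|M-Z\|_W^2\le\mathrm{OPT}_k(M,W)+\varepsilon$$

*in time $(k(m+n))^{O(rk^2)}\operatorname{poly}(L,\log(1/\varepsilon))$.*

Zero weights are allowed, and the infimum need not be attained. Thus the hardness at $k=1$ requires weights of growing rank, and the hardness at rank two requires growing $k$, unless P = NP.

**Remark 4.5 (The other convention).** Some authors, including Razenshteyn et al. (2016), write the cost as $\|W'\circ(M-Z)\|^2$, with $\circ$ the entrywise product, and restrict the rank of $W'$. All three theorems carry over.

- For Theorem 4.1, define $W'$ by (1) with $\sqrt R$ in place of $R$. Then $W\le W'\circ W'\le2W$, so the gap at most halves.
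- For Theorem 4.3, choose $1+\eta$ to be a rational square.
- For Theorem 4.4, use $\operatorname{rank}(W'\circ W')\le(\operatorname{rank}W')^2$.

## 5 Discussion and Future Work

**The exact exponent.** The best polynomial-time factor lies between $\Omega(\kappa^{1/16})$ and $\kappa$, and we have not tried to optimize either exponent. Our results also leave open whether an approximation scheme exists when $\kappa$ is close to one.

**Larger output rank.** If $W$ has $q$ distinct rows, one SVD per group of rows reaches cost at most $\mathrm{OPT}_k$ with rank $qk$. We do not know whether rank $O(k)$ and cost $O(\mathrm{OPT}_k)$ can be achieved in polynomial time for all weights of rank two.

## Appendix A: Missing Proofs

Notation introduced in a subsection is local to it unless it is cited elsewhere.

### A.1 Facts used in the proofs

**Fact A.1 (Feige, 1998).** There is $\gamma>0$ for which the following task is NP-hard. The input is a CNF formula with exactly three distinct variables per clause and exactly five occurrences per variable. The task is to distinguish satisfiable formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses.

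**Fact A.2 (Property (T); Bekka et al., 2008, Chapter 1).** For every finite generating set of $\mathrm{SL}_3(\mathbb Z)$ there is a constant $C_0$ with the following property. In every finite-dimensional orthogonal representation $\pi$, each vector $v$ lies within distance $C_0\max_g\|\pi(g)v-v\|$ of an invariant vector. The maximum is over the generators.

**Fact A.3 (Grigoriev and Pasechnik, 2005).** Let $Q:\mathbb R^\nu\to\mathbb R^\mu$ be a quadratic map and $p$ a polynomial of degree $e$, both with integer coefficients. In $(e\nu)^{O(\mu)}$ arithmetic operations, one can compute real univariate representations of a set of points that meets every connected component of $\{z:p(Q(z))=0\}$. Their degrees are $(e\nu)^{O(\mu)}$. All bit sizes are at most $(e\nu)^{O(\mu)}$ times that of the input.

**Fact A.4 (Projectors).** Let $\Pi,\Pi'$ be projectors.

1. If their ranks are equal, then $\|\Pi-\Pi'\|=\sqrt2\,\|(I-\Pi')\Pi\|$.
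2. If $\operatorname{rank}\Pi\le\operatorname{rank}\Pi'$, there is a projector $\Pi''$ of the same rank as $\Pi$, with range inside that of $\Pi'$, such that $\|\Pi-\Pi''\|=\sqrt2\,\|(I-\Pi')\Pi\|$.
3. If $T$ is orthogonal or symmetric, then $\|[T,\Pi]\|=\sqrt2\,\|(I-\Pi)T\Pi\|$.

*Proof.* For (1), expand both squares as traces. For (2), choose $\Pi''$ whose range contains that of $\Pi'\Pi$. Then $\Pi''\Pi=\Pi'\Pi$, and (1) applies. For (3) with $T$ orthogonal, apply (1) to $T\Pi T^\top$ and $\Pi$. With $T$ symmetric, $[T,\Pi]$ is the difference of $(I-\Pi)T\Pi$ and its transpose, and these are orthogonal to each other. ∎

### A.2 A rigidity lemma

To keep $\kappa$ bounded we may use only a bounded number of levels in (1). We therefore need a bounded number of matrices whose approximate commutant is close to a large diagonal algebra.

**Lemma A.5.** *Given $\ell\ge3$, one can construct in time $\operatorname{poly}(\ell)$ an integer $D$, permutation matrices $P_1,P_2\in\mathbb R^{D\times D}$, and a diagonal $0/1$ matrix $\Lambda\in\mathbb R^{\ell D\times\ell D}$ with the following property. For every $Y\in\mathbb R^{\ell D\times\ell D}$ there is $x\in\mathbb R^\ell$ with*

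$$
\|Y-\operatorname{Diag}(x)\otimes I_D\|=O\big(\|[I_\ell\otimes P_1,Y]\|+\|[I_\ell\otimes P_2,Y]\|+\|[\Lambda,Y]\|\big),
$$

*where the implied constant is absolute.*

*Proof.* Choose a prime $q\in[\ell,2\ell]$. Let $D=q^2+q+1$ be the number of points of the projective plane over $\mathbb F_q$. The elementary matrix $I+E_{12}$ and the cyclic permutation matrix generate $\mathrm{SL}_3(\mathbb Z)$, since conjugates and commutators give all elementary matrices. Let $P_1,P_2$ be their actions on the plane. The action of $\mathrm{SL}_3(\mathbb Z)$ is 2-transitive, because this group maps onto $\mathrm{SL}_3(\mathbb F_q)$.

Let $2^e\in(D/2,D]$, so that $2^e>\ell$. Take $\ell$ distinct nonzero words of the binary Hadamard code of length $2^e$, and pad them with zeros to vectors $\lambda_1,\dots,\lambda_\ell\in\{0,1\}^D$. Their weights and pairwise distances all equal $w=2^{e-1}\in(D/4,D/2]$. Set $\Lambda=\bigoplus_p\operatorname{Diag}(\lambda_p)$.

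Apply Fact A.2 to the conjugation action on $\ell D\times\ell D$ matrices. It gives an invariant $Y_0$ with

$$\|Y-Y_0\|\le C_0\max_{c=1,2}\|[I\otimes P_c,Y]\|.$$

By 2-transitivity, block $(p,p')$ of $Y_0$ has one value $\alpha_{pp'}$ on its diagonal and one value off its diagonal. Taking the commutator with $\Lambda$ multiplies entry $(i,j)$ of this block by $\lambda_p(i)-\lambda_{p'}(j)\in\{0,\pm1\}$.

If $p\ne p'$, the multiplier is nonzero at $w>D/4$ diagonal positions. For all $p,p'$, it is nonzero at no fewer than $2w(D-w)-D\ge D^2/4$ off-diagonal positions, using $D\ge8$. With $x_p=\alpha_{pp}$, this gives

$$
\|Y_0-\operatorname{Diag}(x)\otimes I\|\le2\|[\Lambda,Y_0]\|\le2\|[\Lambda,Y]\|+2\|Y-Y_0\|.
$$

The triangle inequality completes the proof. ∎

### A.3 Proof of Theorem 4.1

**Labels and groups.** Take a formula as in Fact A.1. Each variable gives a group of two labels, namely its two literals. Each clause gives a group of three new labels, each pointing to one of its literals. Let $g$ be the number of groups and $\ell$ the number of labels. Both are constant multiples of the number of clauses.

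Let $A_0\in\{0,1\}^{g\times\ell}$ sum the coordinates within each group. Let $T_0\in\{0,1\}^{\ell\times\ell}$ send each clause label to the literal it points to, and each literal to zero. Their operator norms are at most $\sqrt3$ and $\sqrt5$.

**The instance.** Apply Lemma A.5, and set $N=\ell D$, $d=gD$ and $A=A_0\otimes I_D$. Define

$$
T_3=I,\quad T_4=I\otimes P_1,\quad T_5=I\otimes P_2,\quad T_6=\Lambda,\quad T_7=T_0\otimes I,
$$

and the $N\times2N$ matrices

$$
L_1=[\,I\ \ 0\,],\qquad L_2=[\,0\ \ I\,],\qquad L_c=[\,I\ \ T_c\,]\quad(3\le c\le7).
$$

For $U_1,\dots,U_7\in\mathbb R^{N\times d}$, let $M(U)$ be the matrix that acts on $(y,z_1,\dots,z_7)\in\mathbb R^{2N}\times(\mathbb R^d)^7$ with the following eight row blocks:

$$
\text{block }c\in\{1,\dots,7\}:\quad L_cy-U_cz_c,\qquad\qquad \text{block }8:\quad (z_c-AL_cy)_{c=1}^7 .
$$

Give row block $s$ the level $s$. Give the columns of $y$ the level $0$ and those of $z_c$ the level $c$. Under (1), the entries of weight $2$ are exactly the positions of the $U_c$. Set

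$$M=M(0),\qquad n=2N+7d,\qquad k=n-2d,\qquad \xi=14d.$$

The entries of $M$ lie in $\{0,\pm1\}$. We also write $\Gamma y=(y,AL_1y,\dots,AL_7y)$. The map $\Gamma$ is injective and has operator norm $O(1)$.

**Completeness.** A satisfying assignment selects the true literal of each variable and, in each clause, one label pointing to a true literal. Let $S$ be the set of selected labels. The space $\mathcal V=\mathbb R^S\otimes\mathbb R^D$ has dimension $d$ and is invariant under every $T_c$.

Let $U_0\in\{0,1\}^{\ell\times g}$ send each group to its selected label, and take $U_c=U_0\otimes I$ for all $c$. Then $U_cAv=v$ for $v\in\mathcal V$, so $M(U)$ vanishes on $\Gamma(\mathcal V\oplus\mathcal V)$. Hence $\operatorname{rank}M(U)\le k$, and $\|M-M(U)\|_W^2=2\cdot7d=\xi$.

**Soundness.** Put $\delta=(C\rho)^{-1/2}$ and $j=\lfloor\delta^2k\rfloor$. For large $C$ we have $j\le2d$. Suppose that $\operatorname{rank}Z\le k+j$ and $\|M-Z\|_W^2\le\rho\xi$. Write $Z=M(U)+\Delta$, where $\Delta$ vanishes on the entries of weight $2$. By (1),

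$$
\|U_1\|^2\le7d\rho,\qquad \|\Delta\|^2\le14d\rho/R\le14d\delta^2. \tag{2}
$$

We write $E\approx E'$ when $\|E-E'\|=O(\delta\sqrt N)$. All implied constants below are absolute, and in particular independent of $C$ and $\rho$. This relation is preserved under multiplication by matrices of operator norm $O(1)$. We never multiply it by any $U_c$.

*Step 1: an approximate kernel.* Let $K$ project onto a subspace of $\ker Z$ of dimension $2d-j$. Let $F$ be row block 8 of $M$. From $ZK=0$ and (2) we get $FK\approx0$.

The distance from a vector $v=(y,z)$ to the range of $\Gamma$ is at most $\|v-\Gamma y\|=\|Fv\|$. Fact A.4(2) therefore gives a projector $\approx K$, of the same rank, with range inside that of $\Gamma$. Adding $j$ dimensions inside the range of $\Gamma$ changes it by $\sqrt j=O(\delta\sqrt N)$. We obtain a projector $K'\approx K$ of rank $2d$.

Choose $B\in\mathbb R^{2N\times2d}$ with orthonormal columns such that the columns of $\Gamma B$ span the range of $K'$. Then $K\Gamma B\approx K'\Gamma B=\Gamma B$. Let $V_c$ be the block of $K\Gamma B$ that corresponds to $z_c$. Since $M(U)K\Gamma B=-\Delta K\Gamma B\approx0$,

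$$
L_cB\approx U_cV_c\qquad\text{and}\qquad V_c\approx AL_cB\qquad(1\le c\le7). \tag{3}
$$

*Step 2: an almost invariant subspace.* Let $\Pi_c$ be a projector of rank $d$ whose range contains that of $U_c$. By (3),

$$(I-\Pi_c)L_cB\approx0. \tag{4}$$

The cases $c=1,2$, together with Fact A.4(1), give

$$BB^\top\approx\Pi_1\oplus\Pi_2. \tag{5}$$

For $c\ge3$, multiply (4) on the right by $B^\top$ and use (5). This yields

$$(I-\Pi_c)\Pi_1\approx0,\qquad (I-\Pi_c)T_c\Pi_2\approx0.$$

The first relation gives $\Pi_c\approx\Pi_1$. The second, with $c=3$, gives $\Pi_2\approx\Pi_3\approx\Pi_1$. Therefore

$$(I-\Pi_1)T_c\Pi_1\approx0\qquad(3\le c\le7). \tag{6}$$

*Step 3: a set of labels.* The matrices $T_4,T_5$ are orthogonal and $T_6$ is symmetric. By (6), Fact A.4(3) and Lemma A.5, we have $\Pi_1\approx E:=\operatorname{Diag}(x)\otimes I$ for some $x$.

For any projector $\Pi$,

$$\|E-\Pi\|^2=\|E\|^2+\sum_i\Pi_{ii}(1-2E_{ii}),\qquad 0\le\Pi_{ii}\le1.$$

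So a projector nearest to $E$ is $\Pi_S:=\operatorname{Diag}(\mathbf 1_S)\otimes I$, where $S=\{p:x_p>1/2\}$. It follows that $\Pi_1\approx\Pi_S$.

Comparing traces, and using $|\operatorname{tr}Y|\le\sqrt N\|Y\|$, gives

$$\big||S|-g\big|=O(\delta\ell). \tag{7}$$

Let $b$ count the clause labels in $S$ that point to a literal outside $S$. Then $bD=\|(I-\Pi_S)T_7\Pi_S\|^2$, so (6) gives

$$b=O(\delta^2\ell). \tag{8}$$

*Step 4: few groups contain two labels.* Let $h$ be the number of groups that meet $S$. Let $\Theta$ project onto $\operatorname{range}\Pi_S\cap\ker A$, which has dimension $(|S|-h)D$.

The matrix $H=B^\top L_1^\top\Theta$ has operator norm at most one. By (5), $L_1BH\approx\Pi_1\Theta\approx\Theta$. Multiplying (3), with $c=1$, on the right by $H$ gives

$$U_1V_1H\approx\Theta,\qquad V_1H\approx A\Theta=0.$$

By Cauchy–Schwarz and (2),

$$
\operatorname{tr}\Theta\le\|U_1\|\,\|V_1H\|+O(\delta N)=O(\delta\sqrt\rho\,N).
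$$

Since $\delta\sqrt\rho=C^{-1/2}$, we conclude that

$$|S|-h=O(\ell/\sqrt C). \tag{9}$$

*Step 5: an assignment.* If $S$ contains exactly one literal of a variable, make that literal true. Assign the other variables arbitrarily. A violated clause must fall into one of three cases:

- Its group misses $S$. There are at most $g-h$ such clauses.
- One of its labels in $S$ points outside $S$. There are at most $b$ such clauses.
- It contains a variable with both literals in $S$. There are at most $5(|S|-h)$ such clauses.

By (7)–(9) and $\delta\le C^{-1/2}$, the violated fraction is $O(C^{-1/2})$. This is less than $\gamma$ when $C$ is a large enough absolute constant.

Thus no such $Z$ exists for a formula of the second kind in Fact A.1. Since $W$ is positive, the infimum in (WLRA) is attained, and $\mathrm{OPT}_{k+j}>\rho\xi$. ∎

### A.4 Proof of Theorem 4.3

We reduce from Max-Cut on a graph with $n\ge2$ vertices and edge set $\mathcal E$. Let $u^\star$ be the smallest number of edges that a cut can leave uncut. Below, $\operatorname{poly}(n)$ denotes polynomials that do not depend on the small parameters $\delta,\eta\in(0,1]$.

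**Lemma A.6.** *Let $A,B$ be projectors on $\mathbb R^{2n}$ and let $H\in\mathbb R^{2n\times2n}$. Define*

$$
f(Z)=\|I+\eta H-Z\|^2+\eta\|A(I+\eta H-Z)B\|^2,\qquad \phi(Q)=\|AQB\|^2+2\langle H,Q\rangle .
$$

*Then, with $Q$ ranging over the projectors of rank $n$,*

$$
\min_{\operatorname{rank}Z\le n}f(Z)=n+\eta\min_Q\phi(Q)+O\big(\eta^2(n+\|H\|^2)\big).
$$

*Proof.* Given $Z$, choose a projector $Q$ of rank $n$ with $ZQ=0$. Put $E=I-Q-Z+\eta H$. Since $\langle Q,I-Q-Z\rangle=0$,

$$f(Z)=n+2\eta\langle H,Q\rangle+\|E\|^2+\eta\|A(Q+E)B\|^2 .$$

This is at least $n+\eta\phi(Q)+\|E\|^2-2\eta\sqrt n\|E\|$, which is at least $n+\eta\phi(Q)-\eta^2n$. For the upper bound, take $Z=I-Q$, so that $E=\eta H$. ∎

**Two reflections.** Let

$$
\sigma=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad \tau=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \theta_p=4\arctan\frac p{4n}\quad(1\le p\le n).
$$

The angles lie in $[0.9/n,1]$ and differ pairwise by at least $0.9/n$. The sine and cosine of $\theta_p/2$ are rational. With $c_p=\cos\theta_p$ and $s_p=\sin\theta_p$, define

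$$
\Sigma_\pm=\bigoplus_p(c_p\sigma\pm s_p\tau),\qquad A=\frac{I-\Sigma_-}2,\qquad B=\frac{I+\Sigma_+}2 .
$$

Then $A$ and $B$ are projectors of rank $n$.

**A quadratic form.** For symmetric $J$, set $\Psi(J)=\|\Sigma_+J-J\Sigma_-\|^2$. Write $\mathsf C=\bigoplus_p c_p\sigma$ and $\mathsf S=\bigoplus_p s_p\tau$. The matrix $[\mathsf C,J]$ is antisymmetric and $\mathsf SJ+J\mathsf S$ is symmetric, so

$$\Psi(J)=\|[\mathsf C,J]\|^2+\|\mathsf SJ+J\mathsf S\|^2.$$

Expand each $2\times2$ block $J_{pq}$ in the orthogonal basis $I,\sigma,\tau,\sigma\tau$. Each of the two maps sends these four matrices to multiples of distinct basis elements. Hence $\Psi$ is diagonal in these coordinates. It multiplies the squared norm of each component by the following factor:

| Component of $J_{pq}$ | Factor |
|---|---|
| $\sigma$ | $w_{pq}:=(c_p-c_q)^2+(s_p-s_q)^2$ |
| $I$ | $(c_p-c_q)^2+(s_p+s_q)^2$ |
| $\tau$ | $(c_p+c_q)^2+(s_p+s_q)^2$ |
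| $\sigma\tau$ | $(c_p+c_q)^2+(s_p-s_q)^2$ |

We have $w_{pp}=0$, and every other factor is at least $1/(2n^2)$. Moreover, $\sqrt{w_{pq}}=2|\sin((\theta_p-\theta_q)/2)|$ is rational. Let $G$ be the symmetric matrix with $G_{pq}=\sigma/\sqrt{w_{pq}}$ for $\{p,q\}\in\mathcal E$ and with zero blocks elsewhere.

**Lemma A.7.** *Over symmetric $J$ with $J^2=I$ and $\operatorname{tr}J=0$,*

$$\Big|\min_J\Psi(J-\delta G)-4\delta^2u^\star\Big|\le\delta^3\operatorname{poly}(n).$$

*Proof.* For $x\in\{\pm1\}^n$, let $J_x=\bigoplus_px_p\sigma$. This matrix lies in the kernel of $\Psi$.

For the upper bound, take an optimal cut $x$, and let $G_x$ be the part of $G$ on the cut edges. It anticommutes with $J_x$, so

$$J=(J_x+\delta G_x)(I+\delta^2G_x^2)^{-1/2}$$

is a symmetric involution. Its trace is zero by continuity in $\delta$. We have $\|J-J_x-\delta G_x\|\le\delta^2\operatorname{poly}(n)$ and $\Psi(\delta G_x-\delta G)=4\delta^2u^\star$. These give the upper bound.

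For the lower bound, let $J$ be a minimizer. Comparing it with any $J_x$ gives $\Psi(J-\delta G)\le4\delta^2|\mathcal E|$. By the table, $J$ is within $\delta\operatorname{poly}(n)$ of its orthogonal projection $\bigoplus_pt_p\sigma$ onto the kernel of $\Psi$. Since $J^2=I$, we have $|t_p|\le1$ and $1-t_p^2\le\delta\operatorname{poly}(n)$. Hence $J=J_x+\Delta$ for some signs $x$, with $\|\Delta\|\le\delta\operatorname{poly}(n)$.

The equation $J^2=I$ now reads $J_x\Delta+\Delta J_x=-\Delta^2$. Consider an edge with $x_p=x_q$, and let $y$ be the $\sigma$-coefficient of $J_{pq}=\Delta_{pq}$. The $I$-coefficient of block $(p,q)$ of the left side is $2x_py$. So $|y|\le\delta^2\operatorname{poly}(n)$, and this edge contributes at least

$$4w_{pq}\big(y-\delta/\sqrt{w_{pq}}\big)^2\ge4\delta^2-\delta^3\operatorname{poly}(n)$$

to $\Psi(J-\delta G)$. There are at least $u^\star$ such edges. ∎

**Completing the reduction.** Put $J=2Q-I$. Using $Q^2=Q$ and $J^2=I$,

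$$
\|AQB\|^2=\operatorname{tr}(QAQB)=-\tfrac1{16}\operatorname{tr}(J\Sigma_-J\Sigma_+)+(\text{affine in }Q),
$$

$$
\Psi(J)=4n-2\operatorname{tr}(J\Sigma_-J\Sigma_+).
$$

The difference $\Psi(J-\delta G)-\Psi(J)$ is also affine in $Q$. For rational $\delta$, we can therefore compute a rational matrix $H$ with $\|H\|\le\operatorname{poly}(n)$, and a rational number $h_0$, such that

$$\phi(Q)=h_0+\tfrac1{32}\Psi(J-\delta G)$$

for all projectors $Q$ of rank $n$.

Block rotations by the angles $\pm\theta_p/2$, followed by permutations, give rational orthogonal matrices $O_1,O_2$ with $O_1AO_1^\top=O_2BO_2^\top=I_n\oplus0$. Set $M=O_1(I+\eta H)O_2^\top$. For the weights of the theorem, $\|M-Z\|_W^2=f(O_1^\top ZO_2)$. Lemmas A.6 and A.7 give

$$
\Big|\mathrm{OPT}_n(M,W)-n-\eta h_0-\frac{\eta\delta^2}8u^\star\Big|\le(\eta\delta^3+\eta^2)\operatorname{poly}(n).
$$

Take $\delta=n^{-b}$ and $a=3b$, where $b$ is a large integer constant. Then $\eta\le\delta^3$. The right side plus the permitted error $\eta n^{-a}=\eta\delta^3$ is less than $\eta\delta^2/16$. An estimate of $\mathr{OPT}_n(M,W)$ to that accuracy therefore determines the integer $u^\star$. ∎

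### A.5 Proof of Theorem 4.4

Compute a rational factorization $W=\sum_{l=1}^r\alpha_l\beta_l^\top$. For $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{n\times k}$, expanding the square gives

$$
\|M-UV^\top\|_W^2=\|M\|_W^2-2\langle W\circ M,UV^\top\rangle+\sum_{l=1}^r\big\langle U^\top\operatorname{Diag}(\alpha_l)U,\ V^\top\operatorname{Diag}(\beta_l)V\big\rangle .
$$

This is a polynomial of degree two in $1+rk(k+1)$ quadratic forms of the $k(m+n)$ unknowns. After clearing denominators, Fact A.3 decides whether the cost takes a given rational value $c$, and returns a witness if it does.

The cost is continuous on a connected domain. Its values therefore form an interval that contains $\|M\|_W^2$ and has left endpoint $\mathrm{OPT}_k$. So if $c\le\|M\|_W^2$ is not attained, then $c\le\mathrm{OPT}_k$. Bisection on $[0,\|M\|_W^2]$ uses $\operatorname{poly}(L)+O(\log(1/\varepsilon))$ tests to find an algebraic point $(U,V)$ of cost at most $\mathrm{OPT}_k+\varepsilon/2$.

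The representation of this point has degree and bit size at most

$$T=(k(m+n))^{O(rk^2)}\operatorname{poly}(L,\log(1/\varepsilon)).$$

By standard root bounds, its coordinates have absolute value at most $2^{\operatorname{poly}(T)}$. The cost is a quartic polynomial, so approximating the coordinates to $\operatorname{poly}(T)$ bits changes it by at most $\varepsilon/2$. Univariate root isolation computes such approximations in time $\operatorname{poly}(T)$. The product of the two rounded factors is rational, has rank at most $k$, and has cost at most $\mathrm{OPT}_k+\varepsilon$. ∎
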